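# A Personalization Test with Finite-Sample Level and Minimax Power for Any Number of Interventions

Claude

*Autonomous unpublished manuscript*

**Tailoring interventions to individuals is worthwhile only if it beats the best single intervention. We give a test of this benefit that, in randomized trials with bounded outcomes, controls type-I error at every sample size, for every policy learner, and under any pattern of ties. With estimated propensities the control is asymptotic, and an accompanying estimator remains efficient in the regular case. For stratified populations we determine the smallest detectable benefit, up to constant factors, for all numbers of observations, strata and interventions. The same test attains it. With many strata, it detects a small fixed benefit from polynomially fewer observations than any learner needs to find a policy that improves on the best single intervention.**

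Before paying for a personalized policy, a decision-maker would like evidence that some such policy does better than giving everyone the best single intervention. Neither side of this comparison is known in advance. The comparison is hardest when there are many interventions and several of them perform alike on average.

Li and Brunskill [1] proposed the K-fold Personalization Test (KPT) for this purpose. Their main theorem states that its type-I error tends to zero, provided that the best intervention is unique and learned quickly and that the optimal policy is unique and learned consistently. They leave tied interventions as an open problem. Their efficiency result concerns a fixed positive benefit, so it does not say how small a benefit can be detected. The type-I theorem also needs repair: we give an example that meets all of its assumptions and in which KPT falsely rejects with probability close to one.

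We present an *elimination test* whose validity needs neither uniqueness assumption and no condition on the policy learner. We then show that, in stratified trials, no valid test detects a uniformly smaller benefit by more than a constant factor. Other work allows ties in asymptotic inference for two interventions or for a fixed baseline [2–6]. To our knowledge, the sharp detection limit with many interventions was not previously known.

## Method

We observe $n$ independent triples $(X,A,Y)$ of features, one of $M\ge2$ interventions, and an outcome. Let $V(\pi)$ be the mean outcome under a policy $\pi$ in a class $\Pi$, and let $U(a)$ be the mean outcome when everyone receives $a$. The personalization effect is

$$\psi=\sup_{\pi\in\Pi}V(\pi)-\max_aU(a).$$

The null hypothesis $H_0:\psi=0$ says that some single intervention is optimal in $\Pi$. The test does not estimate which one. It tries to eliminate every candidate $a$ and rejects $H_0$ if none survives. A false rejection requires eliminating a truly optimal candidate, so no correction for the number of candidates is needed.

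Three checks can eliminate a candidate.

- The *policy check* learns policies on earlier folds and accumulates evidence on later folds that they beat $a$.
- The *maximum check* looks for one stratum in which another intervention is clearly better than $a$.
- The *polynomial check* pools small gains over all strata without locating any of them.

The first check applies to arbitrary features and policy classes. The other two are added in trials with prespecified strata. Section 1.1 of the supplementary materials gives the algorithm.

## Results

### Properties of the Elimination Test

In a trial with bounded outcomes, the type-I error is at most $\alpha$ for every $n$. In an observational study it is asymptotically at most $\alpha$ under the usual product-rate condition on the nuisance estimates. If the optimal policy is also unique and learned consistently, the error tends to zero, which is the conclusion sought in [1] (Theorem 1).

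The test detects any learned gain of larger order than $n^{-1/2}$. It comes with a lower confidence bound for $\psi$ that allows tied best interventions. When the best intervention is unique, the estimator has the same efficient influence function as KPT (Theorem 2).

### The Smallest Detectable Benefit

Suppose that policies may depend freely on $d$ strata and that interventions are assigned uniformly. Put $L=\log(dM)$. Theorems 3 and 4 show that, for all $n\ge1$ and $d,M\ge2$, the smallest effect that can be detected uniformly has order

$$\min\left\{1,\ \left[\frac{\log M}{L}\,\log\left(1+\Big(\frac{dML}{n}\Big)^{1/4}\right)\right]^2\right\}.$$

The constants depend only on the two error probabilities. The elimination test attains this order for every outcome distribution on $[0,1]$, with or without ties.

A test that evaluates a learned policy can only confirm a gain that the learner has found. Theorem 5 bounds the data that any learner needs to find one. The table compares the two worst-case sample sizes for an effect of size $\varepsilon$ and large $d$.

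| Regime | Detecting the effect (necessary and sufficient) | Finding an improving policy (necessary) |
|---|---|---|
| $\varepsilon\le c(\log M/L)^2$ | order $\dfrac{dM\log^4M}{\varepsilon^2L^3}$ | order $\dfrac{dM\log^2M}{\varepsilon^2L}$ |
| $M$ and small $\varepsilon$ fixed, $d\to\infty$ | $d^{\,1-\Theta(\sqrt\varepsilon/\log M)}$ | $d^{\,1-O(\varepsilon/\log M)}$ |

In the second regime the test succeeds although most strata contain no observation, and it saves a power of $d$ over every learner.

### Discussion

Ties do not prevent valid testing for personalization, and they do not affect the order of the detection limit. Our upper bound allows them, while our lower bound uses only laws whose best intervention wins by a fixed margin.

The results have limits. The stratum checks use external randomization and require known propensities and stratum probabilities. A known feature distribution is also assumed in [1]. The constants in the polynomial check are large, and we report no experiments. The policy check is more conservative than a normal-theory test where that test is valid. The confidence bound is pointwise asymptotic and needs a convergent policy learner. We do not claim that the lower bound for learners is sharp.

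# Supplementary Materials

## 1 Notations and objective

Write $W_i=(X_i,A_i,Y_i)$, let $r(x,a)=\mathbb E[Y\mid X=x,A=a]$, and let $p(a\mid x)\ge\eta>0$ be the propensity. Then $V(\pi)=\mathbb E\,r(X,\pi(X))$ and $U(a)=\mathbb E\,r(X,a)$. The class $\Pi$ contains the constant policies, so

$$H_0=\bigcup_aH_a,\qquad H_a:\ V(\pi)\le U(a)\ \text{ for all }\pi\in\Pi.$$

Given fitted functions $\hat\pi\in\Pi$, $\hat r$ and $\hat p$, define the doubly robust scores

$$\Gamma_b(W)=\hat r(X,b)+\frac{\mathbf 1\{A=b\}}{\hat p(b\mid X)}\big(Y-\hat r(X,b)\big),\qquad h_a(W)=\Gamma_{\hat\pi(X)}(W)-\Gamma_a(W).$$

When $d\ge2$ strata are given, $\psi_{\rm str}$ denotes the personalization effect of the class of policies that are constant on each stratum. We use

$$L=\log(dM),\quad m=\frac{n\eta}{d},\quad s=\Big(\frac Lm\Big)^{1/4},\quad g=\log(1+s),\quad \rho=\Big(\frac{g\log M}{L}\Big)^2.$$

Under uniform assignment $\eta=1/M$, and $\min(1,\rho)$ is the rate displayed in the main text. The Chebyshev polynomial of degree $D$ is $T_D$.

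### 1.1 The elimination test

Fix $\alpha\in(0,1)$, a number of folds $K\ge2$, a number of splits $S\ge1$, and $\lambda_0>0$. Put $\lambda=\min(\eta/2,\lambda_0/\sqrt n)$.

**Step 1 (policy check).** Split the data at random into folds $I_1,\dots,I_K$ of nearly equal sizes $n_k$. For $k\ge2$, fit $\hat\pi^k,\hat r^k,\hat p^k$ on folds $1,\dots,k-1$, and let $h_a^k$ be the resulting score. Let $E_a$ be the average, over $S$ random splits, of

$$\prod_{k=2}^K\prod_{i\in I_k}\big(1+\lambda h_a^k(W_i)\big)_+ .\tag{S1}$$

Eliminate $a$ if $E_a\ge2/\alpha$.

Steps 2–4 are run only in stratified trials, that is, under Assumptions 2 and 4 below.

**Step 2 (counts).** Divide each stratum of probability $q$ at random into $\lceil dq\rceil$ equally likely *cells*. This gives at most $2d$ cells, each of probability at most $1/d$. Draw $N\sim\mathrm{Poisson}(n/2)$, and go to Step 5 if $N>n$. Otherwise retain each of the first $N$ observations independently with probability $\eta Y_i/p(A_i\mid X_i)$. Let $N_{jb}$ count the retained observations in cell $j$ with intervention $b$. Put $\nu=m/2$.

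**Step 3 (maximum check).** Let $y_\alpha=\log(16dM/\alpha)$ and $w_\alpha=\sqrt{2\nu y_\alpha}+y_\alpha$. Eliminate $a$ if $N_{jb}-N_{ja}>2w_\alpha$ for some $j,b$.

**Step 4 (polynomial check).** Let $D=\lfloor L/(200g)\rfloor$. Run this step only if $D\ge1$, $d\ge M^2$ and $dM\ge64/\alpha^2$. Put

$$f(t)=T_D(1+t)-1.$$

Expand $f((u-v)/\nu)$ in monomials $u^iv^l$. Replace each monomial by the product of falling factorials $(x)_i(x')_l$, and call the result $\hat f(x,x')$. Eliminate $a$ if

$$Q_a:=\sum_j\sum_{b\ne a}\hat f(N_{jb},N_{ja})\ \ge\ dM.$$

**Step 5.** Reject $H_0$ if every intervention has been eliminated.

To analyze Steps 2–4, extend the sample to an infinite i.i.d. sequence and ignore the restriction $N\le n$. This can only add eliminations, and it changes nothing when $N\le n$. Let $q_j$ be the probability of cell $j$, and let $r_{jb}$ be the mean of $r(X,b)$ in its stratum. By Poisson thinning, the $N_{jb}$ are independent Poisson variables with means $u_{jb}=\nu dq_jr_{jb}\le\nu$. For a fixed candidate $a$, put

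$$t_{jb}=\frac{u_{jb}-u_{ja}}{\nu}=dq_j(r_{jb}-r_{ja})\in[-1,1],\qquad t_j=\max_bt_{jb}\ge0.$$

Then

$$\sum_jt_j=d\Big(\sum_jq_j\max_br_{jb}-U(a)\Big)\ge d\,\psi_{\rm str}.\tag{S2}$$

Bernstein's inequality for a Poisson variable $Z$ of mean $u$ states that $\mathbb P(|Z-u|>\sqrt{2uy}+y)\le2e^{-y}$. A union bound over at most $2dM$ counts gives

$$\mathbb P\Big(\max_{j,b}|N_{jb}-u_{jb}|>w_\alpha\Big)\le\alpha/4.\tag{S3}$$

## 2 Related Work

For two interventions, $H_0$ is the hypothesis of no qualitative interaction. Gail and Simon [7] treat a fixed list of subgroups. Shi, Lu and Song [3] and Dukes et al. [4] give asymptotic tests with richer covariates. Asymptotic inference on the optimal value under ties is developed in [2, 5]. Whitehouse, Brunskill and Syrgkanis [6] allow non-unique optimal policies and adaptive data when the baseline is fixed. Fava [8] and He and Yan [9] study failures of cross-fitted inference caused by dependence between folds. Our counterexample to [1] has a different cause, since its scores are independent.

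The policy check is assembled from known tools. These are the intersection–union principle [10], which [4] also uses, forward evaluation of learned policies [2], betting on doubly robust scores [11], and averaging of e-values [12]. Theorem 2(b) is the cross-fitting argument of [1, 13], applied to each comparator separately.

Our main contribution is the sharp power theory. Polynomial statistics and moment-matching priors go back to [14], were applied to positivity testing in [15], and were developed for Poisson counts in [16]. The closest technical precedent is Carpentier et al. [17]. They use Chebyshev polynomials in both their upper and lower bounds to estimate the smallest of $J$ Gaussian means when at most $k$ are shifted upward. For $k\ge J/2$ their rate is $\log^2(J/(J-k))/\log^{3/2}J$, and our rate has the same logarithmic form when $m\ge L$. In our problem the comparator is unknown, its mean varies across strata, and gains may have unequal sizes. Outcomes are arbitrary bounded variables, and $m$ may be far below one.

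Kong, Valiant and Brunskill [18] showed, in linear models, that an optimal value can be estimated before a near-optimal policy can be learned. Bastani, Bastani and Chen [19] distinguish finding an improving policy from establishing that one exists. They obtain a partial gap between these tasks under a condition on how the algorithm ranks strata. Theorems 3 and 5 give a minimax gap with no restriction on the learner.

## 3 The Elimination Test Has Valid Type-I Error

Assumption 1 is in force throughout.

**Assumption 1 (Sampling).** The observations are i.i.d., the standard consistency and unconfoundedness conditions hold, and $p(a\mid x)\ge\eta$.

**Assumption 2 (Trial).** The outcome and the fits $\hat r^k$ lie in $[0,1]$. The propensity is known, and $\hat p^k=p$.

**Assumption 3 (Estimated nuisances).** The law may depend on $n$, but $M$, $\eta$ and a constant $B$ do not. The variable $Y^2$ is uniformly integrable, $|r|,|\hat r^k|\le B$ and $\hat p^k\ge\eta$. For all $k$ and $b$, with norms in $L^2(P_X)$,

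$$\|\hat r^k(\cdot,b)-r(\cdot,b)\|\;\|\hat p^k(b\mid\cdot)-p(b\mid\cdot)\|=o_P(n^{-1/2}).$$

**Assumption 4 (Strata).** The feature space is partitioned into $d\ge2$ strata of known probabilities, and $\Pi$ contains every policy that is constant on each stratum.

Assumption 3 is the usual norm-product form of the nuisance condition in [1], with bounded fits. For fixed $M$ and $\eta$ it follows from Assumption 2. None of the four assumptions restricts ties or the quality of $\hat\pi^k$.

**Theorem 1.** *Suppose that $H_0$ holds.*

*(a) Under Assumption 2, the test rejects with probability at most $\alpha$, for every $n$ and all learners.*

*(b) Under Assumption 3, the upper limit of the rejection probability is at most $\alpha$.*

*(c) Suppose that Assumption 3 holds and that the law and any strata are fixed. If the optimal policy $\pi^*$ is almost surely unique and $\mathbb P(\hat\pi^k(X)\ne\pi^*(X))\to0$ for each $k$, then the rejection probability tends to zero.*

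*Proof.* Choose $a$ for which $H_a$ holds. It suffices to bound the probability of eliminating $a$. For one split, let $\mathbb E_k$ denote expectation given folds $1,\dots,k-1$ and the fits computed from them.

(a) Here $|h_a^k|\le2/\eta$, so the positive parts in (S1) have no effect. Lemma 1 below gives $\mathbb E_kh_a^k=V(\hat\pi^k)-U(a)\le0$. The observations in fold $k$ are conditionally independent, so successive conditioning yields $\mathbb E E_a\le1$. By Markov's inequality, Step 1 eliminates $a$ with probability at most $\alpha/2$.

If Steps 2–4 are run, Assumption 4 and $H_a$ imply that all $t_{jb}\le0$. By (S3), Step 3 eliminates $a$ with probability at most $\alpha/4$.

For Step 4, Lemmas 2 and 3 show that each summand of $Q_a$ has mean $f(t_{jb})\le0$ and variance at most $e^{6Dg}\le e^{0.03L}$. Different cells are independent, and each contributes fewer than $M$ summands. Thus $\operatorname{Var}Q_a\le2dM^2e^{0.03L}$. Since $d\ge M^2$ implies $d\ge e^{2L/3}$, Chebyshev's inequality gives

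$$\mathbb P(Q_a\ge dM)\le\frac{2e^{0.03L}}{d}\le2e^{-L/2}\le\frac\alpha4.$$

The three bounds sum to $\alpha$.

(b) Let $\bar h$ and $\Delta_k$ be as in Lemma 1. The inequality $(1+x)_+\le1+x+x^2\mathbf 1\{|x|>1\}$ gives

$$\mathbb E_k(1+\lambda h_a^k)_+\le\mu_k:=1+\lambda|\Delta_k|+\lambda^2\,\mathbb E\big[\bar h^2\mathbf 1\{\bar h>1/\lambda\}\big].$$

We have $n\lambda|\Delta_k|=o_P(1)$, and the last term is $o(1/n)$ by uniform integrability. Hence $\prod_k\mu_k^{n_k}=1+o_P(1)$. By successive conditioning, the product (S1) divided by $\prod_k\mu_k^{n_k}$ has mean at most one.

Because $S$ is fixed, $E_a\le(1+o_P(1))\tilde E$ for a nonnegative variable with $\mathbb E\tilde E\le1$. So Step 1 eliminates $a$ with probability at most $\alpha/2+o(1)$. Steps 3 and 4, if run, contribute at most $\alpha/2$ as in (a).

(c) Uniqueness forces $\pi^*=a$ almost surely. The sum $\lambda\sum_{i\in I_k}h_a^k(W_i)$ has conditional mean at most $n\lambda|\Delta_k|=o_P(1)$. The score vanishes where $\hat\pi^k(X)=a$, so the conditional variance of this sum is at most

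$$\lambda_0^2\,\mathbb E_k\big[\bar h^2\mathbf 1\{\hat\pi^k(X)\ne a\}\big]=o_P(1).$$

Since $(1+x)_+\le e^x$, we get $E_a\le1+o_P(1)$. Step 1 therefore eliminates $a$ with probability tending to zero.

If Steps 2–4 are run, uniqueness also forces $t_{jb}<0$ for $b\ne a$, and these numbers do not depend on $n$. With probability tending to one, $N_{jb}<N_{ja}$ for all $j$ and $b\ne a$, so Step 3 does not eliminate $a$.

In Step 4, $\nu\to\infty$ while $D^4/\nu$ stays bounded. Differentiating $T_D(y)=\cos(D\arccos y)$ shows that $f^{(l)}(t)=O(D^l)$ for fixed $l$ and fixed $t\in[-1,0)$. The $l$th term of the sum in Lemma 3 is then $O((D^2/\nu)^l)\to0$. By Lemma 2 it is also at most $(2D^4/\nu)^l/(l!)^3$. Dominated convergence gives $\operatorname{Var}Q_a\to0$. As $\mathbb EQ_a\le0$, the claim follows. ∎

**Lemma 1.** *We have $\mathbb E_kh_a^k=V(\hat\pi^k)-U(a)+\Delta_k$, where $\Delta_k=0$ under Assumption 2 and $\Delta_k=o_P(n^{-1/2})$ under Assumption 3. Under Assumption 3, also $|h_a^k|\le\bar h:=2B+2(|Y|+B)/\eta$.*

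*Proof.* Conditioning on $X$ gives

$$\mathbb E_k[\Gamma_b\mid X]-r(X,b)=\big(\hat r^k(X,b)-r(X,b)\big)\frac{\hat p^k(b\mid X)-p(b\mid X)}{\hat p^k(b\mid X)}.$$

By Cauchy–Schwarz, $|\Delta_k|$ is at most $2/\eta$ times the sum over $b$ of the norm products in Assumption 3. The bound on $|h_a^k|$ is the triangle inequality. ∎

The analogue of part (c) fails for KPT.

**Proposition 1.** *For all $z,\gamma>0$, there are a fixed null law with bounded outcomes and learners satisfying Assumptions 1–10 of [1] such that the KPT statistic $z_n$ obeys $\liminf_n\mathbb P(z_n>z)\ge1-\gamma$.*

*Proof.* Fix $\mu>0$ and $q\in(0,1/2)$. Let $X$, $A$ and $\epsilon$ be independent, with $X$ uniform on $[0,1)$ and $A\sim\mathrm{Bernoulli}(1-q)$. Let $\epsilon$ equal $1$ with probability $1-q$ and $-(1-q)/q$ otherwise. Put $Y=-AX+\epsilon$, and let $\Pi$ consist of the rules $\mathbf 1\{x<t\}$. Intervention $0$ is best by a margin of $1/2$, and it is the almost surely unique optimal policy.

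Let the learners return the true $r$, $p$ and best intervention, together with $\hat\pi(x)=\mathbf 1\{x<\mu/n\}$. This policy learner is consistent, and all ten assumptions hold. The scores $h_i$ do not depend on the split, so

$$z_n=\frac{\sum_ih_i}{\big(\sum_ih_i^2-n^{-1}(\sum_ih_i)^2\big)^{1/2}}.$$

Only the $J_n$ observations with $X_i<\mu/n$ have nonzero scores, and $J_n\Rightarrow\mathrm{Poisson}(\mu)$. With probability at least $1-2q\mu$, all of them have $A_i=\epsilon_i=1$ and hence $h_i=(1-q)^{-1}-X_i$. On that event, $z_n=\sqrt{J_n}+o_P(1)$ whenever $J_n\ge1$. Therefore

$$\liminf_n\mathbb P(z_n>z)\ge\mathbb P\big(\mathrm{Poisson}(\mu)>z^2\big)-2q\mu.$$

Choose $\mu$ large and then $q$ small. ∎

The proof in [1] drops an $o_P(1)$ part of the numerator before dividing by a standard deviation that also tends to zero. The example exploits that step.

### 3.1 Power and efficiency with tied interventions

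For estimation, keep the cross-fitting scheme of KPT but replace its learned best intervention by each fixed $a$ in turn. Let $\hat\psi_a$ and $\hat\sigma_a^2$ be the empirical mean and variance of the cross-fitted scores $h_a$, pooled over the $S$ splits. With $z_{1-\alpha}$ the standard normal quantile, define

$$\hat\psi=\min_a\hat\psi_a,\qquad\underline\psi=\min_a\big(\hat\psi_a-z_{1-\alpha}\hat\sigma_a/\sqrt n\big).$$

Write $\mathcal A^*=\arg\max_aU(a)$. Given an optimal policy $\pi^*$, let $h_a^*$ be the score built from $(\pi^*,r,p)$, and let $\sigma_a^2$ be its variance.

**Theorem 2.** *(a) Under Assumption 3, the test rejects with probability tending to one if, for one of the splits,*

$$G_n:=\sqrt n\sum_{k\ge2}\frac{n_k}n\Big(V(\hat\pi^k)-\max_aU(a)\Big)\to\infty\quad\text{in probability.}$$

*(b) Fix a law with $\sigma_a>0$ for $a\in\mathcal A^*$. Suppose that the cross-fitted $\hat r^k,\hat p^k$ satisfy Assumption 3 and are $L^2$-consistent. Suppose also that $\mathbb P(\hat\pi^k(X)\ne\pi^*(X))\to0$ and $V(\pi^*)-V(\hat\pi^k)=o_P(n^{-1/2})$. Then*

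$$\sqrt n(\hat\psi-\psi)\Rightarrow\min_{a\in\mathcal A^*}Z_a,\qquad\liminf_n\mathbb P(\underline\psi\le\psi)\ge1-\alpha,$$

*where $(Z_a)$ is centered Gaussian with the covariance of $(h_a^*)$. If $\mathcal A^*=\{a^*\}$, then $\hat\psi=n^{-1}\sum_ih^*_{a^*}(W_i)+o_P(n^{-1/2})$, which is the efficient expansion of [1].*

*Proof.* (a) Uniform integrability gives $\max_i\lambda\bar h(W_i)=o_P(1)$ and $\lambda^2\sum_i\bar h(W_i)^2=O_P(1)$. Each sum $\lambda\sum_{i\in I_k}h_a^k(W_i)$ differs from its conditional mean by $O_P(1)$. By Lemma 1 and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of (S1) is at least $\lambda_0G_n-O_P(1)$. Hence every $E_a\to\infty$ in probability.

(b) The difference $h_a^k-h_a^*$ tends to zero in probability and is bounded by $2\bar h$. Its second moment given the training data is therefore $o_P(1)$. Its conditional mean is $o_P(n^{-1/2})$, by the calculation in Lemma 1 and the regret condition. Chebyshev's inequality on each of the finitely many folds gives

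$$\hat\psi_a=\frac1n\sum_ih_a^*(W_i)+o_P(n^{-1/2}).$$

The same second-moment bound gives $\hat\sigma_a\to\sigma_a$ in probability.

The mean $\mathbb Eh_a^*$ equals $\psi$ for $a\in\mathcal A^*$ and is larger otherwise. The limit law and the expansion follow from the multivariate central limit theorem. For coverage, fix $a\in\mathcal A^*$ and use $\underline\psi\le\hat\psi_a-z_{1-\alpha}\hat\sigma_a/\sqrt n$. ∎

## 4 The Elimination Test Has Minimax Power

### 4.1 Upper bound

**Theorem 3.** *For $\alpha,\beta\in(0,1)$ there is a constant $C=C(\alpha,\beta)$ such that, under Assumptions 2 and 4 and for all $n,d,M,\eta$, the test rejects with probability at least $1-\beta$ whenever $\psi_{\rm str}\ge C\rho$.*

*Proof.* Since $\psi_{\rm str}\le1$, we may assume that $\rho\le1/C$. All constants below depend only on $\alpha$ and $\beta$.

We first handle the restriction $N\le n$. As $\eta\le1/M$ and $L\ge1$, we have $s^4\ge e^L/n$. If $n<8/\beta$, concavity of $x\mapsto\log(1+x)$ gives $g\ge(\beta/8)^{1/4}L/4$. This contradicts $\rho\le1/C$ for large $C$. Hence $n\ge8/\beta$, and $\mathbb P(N>n)\le2/n\le\beta/4$.

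Next apply (S3) with $\beta$ in place of $\alpha$. Outside one event of probability $\beta/4$, Step 3 eliminates every candidate for which

$$\max_jt_j>\frac{2w_\alpha+2w_\beta}{\nu}.\tag{S4}$$

The right side is at most $C_1(s^2+s^4)$. Call the design *large* if $d\ge M^2$ and $dM\ge\max\{64/\alpha^2,(4/\beta)^6\}$.

*Case 1: the design is not large.* Then $L\le C_2\log M$, so $\rho\ge g^2/C_2^2$. For large $C$ this forces $s\le1$, and hence $g\ge s/2$. There are at most $2d$ cells, so (S2) gives, for every candidate,

$$\max_jt_j\ge\frac{\psi_{\rm str}}2\ge\frac{Cs^2}{8C_2^2}.$$

For large $C$, every candidate satisfies (S4).

*Case 2: the design is large.* Take $C\ge4\cdot1600^2$. Then $L/g\ge\sqrt C\log2\ge200$. So Step 4 is run, and $D\ge L/(400g)$. Also $y_\alpha,y_\beta\le2L$, so the right side of (S4) is at most $16(s^2+s^4)$. Fix a candidate $a$ that does not satisfy (S4). We bound the mean and variance of $Q_a$.

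For the mean, put $t_*=(\log(8M)/D)^2$. Since $\log(8M)\le4\log M$,

$$t_*\le1600^2\rho\le\psi_{\rm str}/4.$$

Lemma 2 gives $f(t_*)\ge4M-1\ge3M$. On $[0,\infty)$ the function $f$ is convex and nonnegative, with $f(0)=0$. Thus $f(t)\ge3M(t/t_*-1)$ for all $t\ge0$. Moreover $f\ge-2$ on $[-1,1]$. By Lemma 3 and (S2),

$$\mathbb EQ_a\ge\sum_j\big(f(t_j)-2M\big)\ge\frac{3Md\,\psi_{\rm str}}{t_*}-10dM\ge2dM.$$

For the variance, all $t_j\le\min\{1,16(s^2+s^4)\}$. Hence $\sqrt{2t_j}\le8\min(1,s)\le12g$, and Lemma 2 gives $\max\{1,T_D(1+t_{jb})\}\le e^{12Dg}$. By Lemma 3 and independence of the cells,

$$\operatorname{Var}Q_a\le2dM^2e^{30Dg}\le2dM^2e^{0.15L}.$$

Therefore $\mathbb P(Q_a<dM)\le2e^{0.15L}/d$. Since $d\ge M^2$ implies $M/d\le e^{-L/3}$, the sum of these probabilities over all such candidates is at most $2e^{-L/6}\le\beta/2$.

In both cases the total failure probability is at most $\beta$. ∎

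### 4.2 Lower bound for all tests

In the *balanced model*, $X$ is uniform on $\{1,\dots,d\}$, $A$ is uniform and independent of $X$, the outcome is binary, and $\Pi$ contains all policies. Here $m=n/(dM)$ and $\psi=\psi_{\rm str}$.

Both lower bounds use the following laws in this model.

- In $\lceil d/2\rceil$ *anchor* strata, intervention 1 has mean $3/4$ and all others have mean $1/4$.
- In the remaining *free* strata, $r(j,1)=1/2$ and $r(j,b)=1/2+\theta_{jb}$ for $b\ne1$, where $|\theta_{jb}|\le1/4$.

At least a third of the strata are free. Intervention 1 is best on average by at least $1/8$, and

$$\psi=\frac1d\sum_{j\text{ free}}\max_{b\ne1}(\theta_{jb})_+.\tag{S5}$$

**Theorem 4.** *For $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that the following holds for all $n\ge1$ and $d,M\ge2$. Every level-$\alpha$ test of $H_0$ in the balanced model has power at most $\alpha+2\gamma$ at some law with $\psi\ge c\min(1,\rho)$.*

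*Proof.* In this proof, set

$$\tau=\tfrac14\min(1,s^2),\qquad R=e+s^4,\qquad\kappa=4+4\log(1/\gamma),$$

$$D=\Big\lceil\frac{\kappa L}{\log R}\Big\rceil,\qquad t=\min\Big\{2,\frac{\gamma^2\log^2M}{2D^2}\Big\}.$$

*Two priors.* Let $y_i=\cos(i\pi/D)$ for $0\le i\le D$. Lagrange interpolation gives numbers $c_i$ with $P(1+t)=\sum_ic_iP(y_i)$ for every polynomial $P$ of degree at most $D$. The sign of $c_i$ is $(-1)^i=T_D(y_i)$. Therefore $\sum_ic_i=1$ and

$$\sum_i|c_i|=T:=T_D(1+t)\le M^\gamma,$$

where the inequality is from Lemma 2. Put $\omega=2/(T+1)$ and define the probability measures

$$G_0=\omega\sum_{i\text{ even}}c_i\,\delta_{y_i},\qquad G_1=\omega\Big(\delta_{1+t}+\sum_{i\text{ odd}}|c_i|\,\delta_{y_i}\Big).$$

Their moments agree up to order $D$. Transport both by $y\mapsto\tau(y-1)/2$, which preserves this agreement. Now $G_0$ is supported on $[-\tau,0]$. The measure $G_1$ is supported on $[-\tau,\tau]$ and has an atom of mass $\omega$ at $\theta_*=\tau t/2$. Under prior $i$, draw all $\theta_{jb}$ independently from $G_i$.

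*Separation.* Under prior 0, $\psi=0$. Under prior 1, a free stratum has no entry equal to $\theta_*$ with probability

$$(1-\omega)^{M-1}=\Big(1+\frac2{T-1}\Big)^{-(M-1)}\le\frac{T-1}{2(M-1)}\le\frac\gamma2.$$

The last step uses $M^\gamma-1\le\gamma(M-1)$. By Markov's inequality, with probability at least $1-\gamma$, at least half of the free strata have such an entry. On that event (S5) gives $\psi\ge\theta_*/6$.

Since $s^4\le Le^L$, we have $\log R\le2L$, and so $D\le2\kappa L/\log R$. Thus

$$\theta_*\ge\tau\min\Big\{1,\frac{\gamma^2}{16\kappa^2}\Big(\frac{\log M\,\log R}{L}\Big)^2\Big\}\ge\frac{\gamma^2}{64\kappa^2}\min(1,\rho).$$

For $s\le1$, the second inequality uses $\tau\ge g^2/4$, $\log R\ge1$ and $\log M\le L$. For $s>1$, it uses $\tau=1/4$ and $\log R\ge g$.

*Indistinguishability.* Condition on all $(X_i,A_i)$, whose law is the same under both priors. The outcomes from different pairs $(j,b)$ are then independent under either mixture.

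Consider a pair with parameter $\theta$ and $n'$ observations, and put $\xi_i=2Y_i-1$. Relative to the uniform law on $\{-1,1\}^{n'}$, these signs have density $\prod_i(1+2\theta\xi_i)$. Expand this density in the orthonormal products of the $\xi_i$. The $l$th moments of the two priors agree for $l\le D$ and differ by at most $2\tau^l$ otherwise. By Cauchy–Schwarz and Parseval's identity, the total variation distance for this pair is at most

$$\Big(\sum_{l>D}\binom{n'}l(2\tau)^{2l}\Big)^{1/2}.$$

Since $n'$ is binomial with mean $m$, we have $\mathbb E\binom{n'}l\le m^l/l!$. Put $x=4\tau^2m=\min(m,L)/4$. By Jensen's inequality and summation over pairs, the total variation distance between the two mixtures is at most

$$e^L\Big(\sum_{l>D}\frac{x^l}{l!}\Big)^{1/2}.$$

Our choice of $D$ gives

$$\frac D{ex}\ge\frac{4\kappa\max(1,s^4)}{e\log R}\ge\frac R{\log R}\ge\sqrt R.$$

Hence $\sum_{l>D}x^l/l!\le(ex/D)^D\le e^{-\kappa L/2}$. The distance is therefore at most $e^{L-\kappa L/4}\le\gamma$.

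A level-$\alpha$ test thus has average power at most $\alpha+\gamma$ under prior 1. This prior has finite support and gives mass at least $1-\gamma$ to laws with $\psi\ge\theta_*/6$. At one of these laws the power is at most $\alpha+2\gamma$. ∎

Theorems 3 and 4 identify the minimax detectable effect as $\min(1,\rho)$, up to constants, whenever $\alpha+\beta<1$.

### 4.3 Lower bound for all policy learners

Define

$$\rho_{\rm pol}=\frac{\log M}{L}\log(1+s^2).$$

**Theorem 5.** *For $\gamma\in(0,1)$ there is $d_0(\gamma)$ such that the following holds for all $d\ge d_0$, $M\ge2$ and $n\ge1$. For every learner $\hat\pi$, possibly randomized, some law in the balanced model has $\psi\ge\gamma\min(1,\rho_{\rm pol})/270$ and*

$$\mathbb P\Big(V(\hat\pi)>\max_aU(a)\Big)\le5\gamma.$$

*Proof.* Put $\delta=\min(1,\rho_{\rm pol})/15$ and $v=\log(1+s^2)$. Draw the $\theta_{jb}$ independently from $\{\delta,-\delta\}$, with odds $\gamma/M$ in favor of $\delta$. Let $Z_{jb}$ be the number of successes minus the number of failures for the pair $(j,b)$.

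We have $\cosh v-1\le s^4/2$, $\sinh v\le s^2$ and $\delta\le s^2/15$. For either value of $\theta_{jb}$, it follows that

$$\mathbb E\,e^{vZ_{jb}}\le\exp\{m(\cosh v-1+2\delta\sinh v)\}\le e^{ms^4}=e^L.$$

By Markov's inequality and a union bound, except with probability $e^{-L}\le1/d$, we have $Z_{jb}\le3L/v$ for all free $j$ and all $b\ne1$. On this event, each likelihood ratio of $\delta$ against $-\delta$ satisfies

$$\Big(\frac{1+2\delta}{1-2\delta}\Big)^{Z_{jb}}\le e^{15\delta L/v}\le M.$$

Here we used $\log\frac{1+2\delta}{1-2\delta}\le5\delta$. Each $\theta_{jb}$ is therefore positive with posterior probability at most $\gamma$.

Now condition on the data and on the learner's randomness. Departing from intervention 1 in an anchor stratum lowers the value. So $\hat\pi$ can beat intervention 1 only if more than half of its departures in free strata select a positive $\theta_{jb}$. On the event above, Markov's inequality bounds the posterior probability of this by $2\gamma$. The prior average probability of improvement is thus at most $2\gamma+1/d$.

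Finally, each free stratum independently contains a positive entry with probability

$$1-(1+\gamma/M)^{-(M-1)}\ge\gamma/3.$$

For $d\ge d_0(\gamma)$, with prior probability at least $1/2$, a fraction at least $\gamma/6$ of the free strata contain one. Then $\psi\ge\gamma\delta/18$ by (S5). Conditional on this event, the average probability of improvement is at most $4\gamma+2/d$. This is at most $5\gamma$ once $d_0\ge2/\gamma$, so some law in the event has the stated properties. ∎

At that law, any level-$\alpha$ hold-out test of the hypothesis $V(\hat\pi)\le\max_aU(a)$ rejects with probability at most $\alpha+5\gamma$.

The table in the main text follows by inverting the two rates. When $m\ge L$,

$$\rho\asymp\frac{\log^2M}{\sqrt{mL^3}},\qquad\rho_{\rm pol}\asymp\frac{\log M}{\sqrt{mL}}.$$

When $M$ and $x\in(0,1)$ are fixed, $n=\lceil d^{1-x}\rceil$ and $d\to\infty$,

$$\rho\to\Big(\frac{x\log M}4\Big)^2,\qquad\rho_{\rm pol}\to\frac{x\log M}2.$$

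## 5 Technical lemmas

**Lemma 2.** *Let $D\ge1$ be any integer and let $f(t)=T_D(1+t)-1$.*

*(i) On $[-1,0]$ we have $-2\le f\le0$. On $[0,\infty)$ the function $f$ is nonnegative and convex, and $f(0)=0$.*

*(ii) For $t\ge0$, $T_D(1+t)\le e^{D\sqrt{2t}}$. For $0\le t\le1$, $T_D(1+t)\ge e^{D\sqrt t}/2$.*

*(iii) For $t\ge-1$ and $1\le l\le D$, $|f^{(l)}(t)|\le\max\{1,T_D(1+t)\}\,D^{2l}/l!$.*

*Proof.* Part (i) holds because $|T_D|\le1$ on $[-1,1]$, $T_D(1)=1$, and all zeros $\zeta_1,\dots,\zeta_D$ of $T_D$ lie in $(-1,1)$.

For (ii), use $T_D(\cosh x)=\cosh(Dx)$. Combine this with $1+t\le\cosh\sqrt{2t}$ for $t\ge0$ and with $\cosh\sqrt t\le1+t$ for $0\le t\le1$.

For (iii), the Markov brothers' inequality [20] gives, for $|y|\le1$,

$$|T_D^{(l)}(y)|\le T_D^{(l)}(1)=\prod_{i=0}^{l-1}\frac{D^2-i^2}{2i+1}\le\frac{D^{2l}}{l!}.$$

For $y\ge1$, the ratio $T_D^{(l)}(y)/T_D(y)$ is $l!$ times the $l$th elementary symmetric function of the numbers $1/(y-\zeta_i)$. It is positive and decreasing in $y$, so it is at most $T_D^{(l)}(1)$. ∎

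**Lemma 3.** *Let $D$, $\nu$ and $\hat f$ be as in Section 1.1, with $D\ge1$. Let $Z,Z'$ be independent Poisson variables with means $u,v\le\nu$, and put $t=(u-v)/\nu$. Then $\mathbb E\hat f(Z,Z')=f(t)$ and*

$$\operatorname{Var}\hat f(Z,Z')\le\sum_{l=1}^D\frac{(2/\nu)^l}{l!}f^{(l)}(t)^2\le e^{6Dg}\max\{1,T_D(1+t)\}^2.$$

*Proof.* Consider the linear map that sends $x^i$ to $(Z)_i$. It sends $(x-u)^i$ to the Charlier polynomial $P_i(Z)$, defined by

$$\sum_iP_i(Z)\frac{z^i}{i!}=e^{-uz}(1+z)^Z.$$

The product of this generating function at $z$ and at $z'$ has expectation $e^{uzz'}$. Hence $P_0=1$ and $\mathbb E[P_iP_l]=i!\,u^i\mathbf 1\{i=l\}$. The same holds for $Z'$ with $v$ in place of $u$.

Expand $F(x,x')=f((x-x')/\nu)$ in its Taylor series at $(u,v)$ and apply the two maps. Orthogonality shows that $\hat f(Z,Z')$ has mean $f(t)$ and variance

$$\sum_{(i,i')\ne(0,0)}\frac{u^iv^{i'}}{i!\,i'!}\big(\partial_1^i\partial_2^{i'}F(u,v)\big)^2=\sum_{l=1}^D\frac{(u+v)^l}{l!\,\nu^{2l}}f^{(l)}(t)^2.$$

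Since $u+v\le2\nu$, this proves the first inequality.

For the second, put $z=(2D^4/\nu)^{1/3}$. By Lemma 2(iii), it suffices to show that $\sum_{l=1}^D(z^l/l!)^3\le e^{6Dg}$. We have $D!/(D-l)!\ge(D!)^{l/D}\ge(D/e)^l$, so $1/l!\le\binom Dl(e/D)^l$. Therefore

$$\sum_{l=1}^D\Big(\frac{z^l}{l!}\Big)^3\le\Big(\sum_{l=0}^D\frac{z^l}{l!}\Big)^3\le\Big(1+\frac{ez}D\Big)^{3D}.$$

Using $D\le L/(200g)$ and $g\ge s/(1+s)$, we obtain

$$\Big(\frac zD\Big)^3=\frac{4D}m\le\frac{s^4}{50g}\le\frac{s^3(1+s)}{50}.$$

Since $e^3<50$, this gives $1+ez/D\le1+s(1+s)\le(1+s)^2=e^{2g}$, as required. ∎
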